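\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=25mm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\BQP}{P_{\textup{BQP}}}
\newcommand{\LOP}{P_{\textup{LO}}}
\newcommand{\PC}{P_{\cC}}

\begin{document}
\title{Polytopes of all nontrivial hereditary classes\\ of tournaments have faces that project\\ onto Boolean quadric polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\cC$ be a hereditary class of tournaments that is infinite and omits some tournament, and let $\PC(m)$ be the convex hull of its members on $m$ labelled vertices.
We show that the Boolean quadric polytope $\BQP(n)$ is a projection of a face of $\PC(m)$ with $m=O(n)$.
Hence linear and semidefinite lifts of $\PC(m)$ have size $2^{\Omega(m)}$.
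We prove the same size bound for every hereditary class of graphs that omits some graph and has arbitrarily large members with edge density bounded away from $0$ and $1$.
\end{abstract}

\section{Introduction}

The Boolean quadric polytope $\BQP(n)$ is the usual source of lower bounds in polyhedral combinatorics.
It has no linear description of subexponential size, even with auxiliary variables~\cite{FMPTW,KW}, and this bound passes to every polytope with a face that projects onto it.
Such faces have been found for many combinatorial problems, each time by a construction adapted to the problem~\cite{AT,FMPTW,M16}.

Maksimenko~\cite{M17} found a face affinely equivalent to $\BQP(n)$ in the linear ordering polytope $\LOP(2n)$.
Davis-Stober et al.~\cite{DS} deduced exponential bounds for the weak order, interval order and semiorder polytopes, each of which has $\LOP(m)$ as a face.
A linear order is a tournament without a cyclic triangle, and the face in~\cite{M17} is built from the inequalities that forbid this triangle.
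One may ask what happens when other tournaments are forbidden.

For computational complexity, theorems of this generality have a long history.
Lewis and Yannakakis~\cite{LY} proved that vertex deletion is NP-hard for every nontrivial hereditary property of graphs.
For edge modification, large families of properties are treated in~\cite{ASS,AS,GH}.
These results give no unconditional bounds on linear or semidefinite programs, and we know of no comparable published theorem for polytopes.

We show below that the choice of forbidden tournaments does not matter.
For any nonempty list of them, finite or infinite, that leaves arbitrarily large tournaments, $\BQP(n)$ is a projection of a face of the resulting polytope on $O(n)$ vertices.
We also prove an exponential lower bound for every hereditary class of graphs, other than the class of all graphs, that has arbitrarily large members with edge density bounded away from $0$ and $1$.

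\section{Main part}

Write $[n]=\{1,\dots,n\}$.
A \emph{projection} of a polytope is its image under an affine map.
The polytope $\BQP(n)$ is the convex hull of the points $(x_ix_j)_{1\le i\le j\le n}$ with $x\in\{0,1\}^n$.
A \emph{linear lift} of size $q$ represents a polytope as an affine image of a polyhedron given by equations and $q$ inequalities.
A \emph{semidefinite lift} of size $q$ uses instead an affine section of the cone of positive semidefinite $q\times q$ matrices.
A lift of a polytope yields a lift of the same size for any projection of any of its faces.

We treat graphs and tournaments together and call them \emph{structures}; the kind is fixed in each argument.
For distinct vertices put $y(u,v)=1$ if $uv$ is an edge, or $(u,v)$ is an arc, and $y(u,v)=0$ otherwise.
Thus $y(v,u)=y(u,v)$ in a graph and $y(v,u)=1-y(u,v)$ in a tournament.
Substructures are always induced.
A class $\cC$ of finite structures is \emph{hereditary} if it is closed under isomorphisms and substructures.
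It is \emph{nontrivial} if it has arbitrarily large members and omits some structure.
Its polytopes are
\[
\PC(m)=\conv\bigl\{(y(i,j))_{1\le i<j\le m} : y \text{ is a member of $\cC$ on } [m]\bigr\}.
\]
Transitive tournaments give $\LOP(m)$, complete bipartite graphs give the cut polytope, and disjoint unions of cliques give the clique partitioning polytope.

Call a class of graphs \emph{bidense} if, for some $\varepsilon>0$ and infinitely many $m$, it has a member on $m$ vertices with at least $\varepsilon m^2$ edges and at least $\varepsilon m^2$ non-edges.

The \emph{colouring number} $r(\cC)$ of a nontrivial hereditary class of graphs is the largest $s+s'$ such that $\cC$ contains every graph that can be partitioned into $s$ cliques and $s'$ independent sets, possibly empty.
It is finite, and it is positive by Ramsey's theorem.
It equals $1$ exactly when $\cC$ omits a bipartite graph, the complement of a bipartite graph, and a split graph.

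A \emph{$k$-partite pattern} consists of $k$ disjoint finite sets and a value $0$ or $1$ for each pair of vertices from different sets.
A graph contains the pattern if some injection into its vertex set preserves these values.
The next fact is known (see~\cite{ABBM}); we include a proof.

\begin{lemma}\label{lem:pattern}
Let $\cC$ be a nontrivial hereditary class of graphs and $r=r(\cC)$.
Some $(r+1)$-partite pattern with parts of equal size is contained in no member of $\cC$.
\end{lemma}
\begin{proof}
For $s=0,\dots,r+1$ choose a graph $F_s\notin\cC$ that can be partitioned into $s$ cliques and $r+1-s$ independent sets.
Let $k$ be the largest order of these graphs.
Take a large prime $q$ and a uniformly random pattern with $r+1$ parts of size $\ell=qk+4^k$.

A \emph{marking} selects in each part $q$ disjoint $k$-tuples, indexed by $\mathbb{Z}_q$, and declares each of them a clique or an independent set.
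There are $2^{O(q\log q)}$ markings. Fix one.
For $\alpha,\beta\in\mathbb{Z}_q$ take the tuple with index $\alpha+i\beta$ from the $i$th part, for every $i$.
With probability at least $p=2^{-k^2(r+1)^2}$, the pattern and the declarations define on these tuples a graph containing some $F_s$.
Different pairs $(\alpha,\beta)$ share at most one tuple, so these $q^2$ events are independent, and all fail with probability at most $(1-p)^{q^2}$.
Hence, for large $q$, there is a pattern for which every marking produces some $F_s$.
By Ramsey's theorem, a graph containing this pattern has a marking whose declarations are true. Such a graph is not in $\cC$.
\end{proof}

We can now state the results.

\begin{theorem}\label{thm:1}
Let $\cC$ be a nontrivial hereditary class of tournaments, or a nontrivial bidense hereditary class of graphs with $r(\cC)=1$.
There is a constant $C$ such that $\BQP(n)$ is a projection of a face of $\PC(m)$ for all $n\in\N$ and $m\ge Cn$.
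\end{theorem}

\begin{theorem}\label{thm:2}
Let $\cC$ be a nontrivial hereditary class of tournaments, or any nontrivial bidense hereditary class of graphs.
There is $\gamma>0$ such that, for all large $m$, every linear or semidefinite lift of $\PC(m)$ has size at least $2^{\gamma m}$.
\end{theorem}

For tournaments this is a complete classification, since the polytope of a trivial class is a cube or is eventually empty.
Among graph classes, Theorem~\ref{thm:1} covers cographs and interval, permutation and line graphs.
Theorem~\ref{thm:2} also covers chordal, perfect, triangle-free and claw-free graphs.
It applies to the graphs without an induced $F$ whenever $F$ has at least three vertices, because this class contains all complete bipartite graphs or all their complements.

The orders of growth cannot be improved.
Comparing dimensions shows that $m>n$ in Theorem~\ref{thm:1}, and both $\LOP(m)$~\cite{DS} and the cut polytope have linear lifts of size $2^{O(m)}$.
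Bidensity cannot be dropped, as the forest polytope has a lift of polynomial size~\cite{Martin}.
The generality has a price. We obtain a projection where~\cite{M17} has an affine equivalence, we have no estimate for $C$, and for graph classes with $r(\cC)\ge2$ we prove only the size bound.

Linear lifts of $\BQP(n)$ have size at least $1.5^n$~\cite{KW}, so Theorem~\ref{thm:1} gives the linear bound for the classes that it covers.
The rest of Theorem~\ref{thm:2} uses a recent result of Pelleriti and Pokutta~\cite{PP}, stated in Section~\ref{sec:2}.

\section{Proof of Theorem~\ref{thm:1}}

We do not know any nontrivial inequalities for $\PC(m)$ in advance.
We obtain them by fixing a finite substructure that already has as many copies as possible of each rare configuration.
Relative to this substructure, we find vertices with two possible states such that the value $y(u,v)$ is a non-affine function of the states of $u$ and $v$.

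A possibly infinite structure is a \emph{$\cC$-structure} if all its finite substructures belong to $\cC$.
By compactness there is an infinite $\cC$-structure $M_0$.
In the case of graphs, we choose $M_0$ with disjoint infinite sets $I_0,J_0,I_1,J_1$ such that $y=c$ on $I_c\times J_c$ for $c=0,1$.
This is possible by compactness, since bidensity and the K\H{o}v\'ari--S\'os--Tur\'an theorem provide such sets of every finite size.

A \emph{system} over a finite vertex set $A$ consists of at most countably many variables and of conditions $y(\xi,\eta)=c$, where $\xi,\eta$ are variables or elements of $A$.
A \emph{solution} assigns distinct vertices outside $A$ to the variables so that the conditions hold.
The following lemma is the standard construction of existentially closed models (see~\cite{Hodges}).

\begin{lemma}\label{lem:M}
There is a $\cC$-structure $M\supseteq M_0$ with the following property.
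Let $\Phi$ be a system over a finite set $A\subset M$.
Suppose that, for every finite $K$ with $A\subseteq K\subset M$, every finite subsystem of $\Phi$ has a solution in some member of $\cC$ containing the substructure $K$.
Then $\Phi$ has a solution in $M$.
\end{lemma}
\begin{proof}
Given $M_j$, well-order the systems over its finite subsets and treat them in turn.
If some $\cC$-structure containing the current one solves the system, pass to such a structure. Take unions at limit steps.
Call the result $M_{j+1}$, and put $M=\bigcup_j M_j$.

If $\Phi$ satisfies the hypothesis, the compactness theorem gives a $\cC$-structure that contains $M$ and solves $\Phi$.
We have $A\subset M_j$ for some $j$, so $\Phi$ was solved during the construction of $M_{j+1}$.
\end{proof}

Fix this $M$. In particular,
\begin{equation}\label{eq:S}
\text{a system is solvable in $M$ if all its finite subsystems are.}
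\end{equation}

The \emph{type over $A$} of a tuple of distinct vertices outside $A$ is the list of values of $y$ within the tuple and between the tuple and $A$.
A type is \emph{abundant} if it has infinitely many pairwise disjoint realizations in $M$.
Any tuple formed from the vertices of a tuple of abundant type again has abundant type.
The next proof uses up the rare types by padding with disjoint copies, in the spirit of~\cite{LY}.

\begin{lemma}\label{lem:kernel}
For every finite $A\subset M$ and every $h\in\N$ there is a finite $K$, $A\subseteq K\subset M$, with the following property.
In every member of $\cC$ containing $K$, all tuples of at most $h$ distinct vertices outside $K$ have abundant types over $A$.
\end{lemma}
\begin{proof}
Let $\theta$ be a type of length at most $h$ that is not abundant.
A maximal family of disjoint realizations of $\theta$ in $M$ is finite, and its union meets every realization.
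So there is a largest number $N\ge0$ of disjoint realizations.
By Lemma~\ref{lem:M}, there is a finite $K_\theta\supseteq A$ such that no member of $\cC$ containing $K_\theta$ has $N+1$ disjoint realizations.
Add $N$ disjoint realizations from $M$ to $K_\theta$.
Now $\theta$ cannot be realized outside $K_\theta$ in any such member.
Let $K$ be the union of $A$ and the finitely many sets $K_\theta$.
\end{proof}

Let $\Theta(A)\subseteq\{0,1\}^A$ be the set of abundant types $(y(u,a))_{a\in A}$ of single vertices.
The set of realizations in $M$ of one of these types is a \emph{cell} over $A$, and $A$ is its set of \emph{parameters}.
Cells are infinite, and $M$ is the cell over the empty set.
A \emph{subcell} of a cell $X$ over $A$ is a cell contained in $X$ whose parameters include $A$.
A cell has a subcell over every larger finite set of parameters.
A \emph{subpair} of an ordered pair of cells is obtained by replacing both cells by subcells.

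A value $c\in\{0,1\}$ is \emph{dense} in a pair of cells $(X,Y)$ if $y=c$ on $I\times J$ for some disjoint infinite sets $I\subseteq X$ and $J\subseteq Y$.
By~\eqref{eq:S}, arbitrarily large finite sets $I,J$ suffice.
The pair is \emph{$c$-pure} if there is a $t$ such that every $u\in X$ has at most $t$ \emph{exceptions}, that is, vertices $v\in Y\setminus\{u\}$ with $y(u,v)\ne c$.
It is \emph{pure} if it is $0$-pure or $1$-pure.
Subpairs of a $c$-pure pair are $c$-pure.
In a $c$-pure pair, $c$ is dense and $1-c$ is not.

\begin{lemma}\label{lem:pure}
If $1-c$ is not dense in $(X,Y)$, then $(X,Y)$ has a $c$-pure subpair.
\end{lemma}
\begin{proof}
Choose distinct $u_1,\dots,u_j\in X$, with $j\ge0$ as large as possible, such that
\[
Y'=\{v\in Y\setminus\{u_1,\dots,u_j\} : y(u_i,v)=1-c \text{ for all } i\}
\]
is infinite. The maximum exists because $1-c$ is not dense.
The set $Y'$ is a subcell of $Y$, with the $u_i$ added to the parameters.
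Take a subcell $X'$ of $X$ whose parameters include those of $Y'$.
If $(X',Y')$ were not $c$-pure, then by~\eqref{eq:S} some $u\in X'$ would have infinitely many exceptions in $Y'$.
This contradicts the maximality of $j$.
\end{proof}

Let $Z_1,\dots,Z_k$ be cells, not necessarily distinct, and let values $c_{ij}$ be assigned to some of the pairs $i<j$.
The assignment is \emph{realized} if there are disjoint infinite sets $I_i\subseteq Z_i$ with $y=c_{ij}$ on $I_i\times I_j$ for all these pairs.
The empty assignment is always realized.

\begin{lemma}\label{lem:flip}
Suppose that $p<q$ and $(Z_p,Z_q)$ has no $(1-c)$-pure subpair.
Then a realized assignment remains realized after $c_{pq}$ is set, or changed, to $c$.
\end{lemma}
\begin{proof}
Let the sets $I_i$ realize the old assignment, and fix $t$.
Choose $t$-element sets $B_i\subset I_i$ for $i\ne p,q$.
Add all their vertices to the parameters of $Z_p$, and take a subcell $X$ over this set that contains infinitely many vertices of $I_p$.
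Choose a subcell $Y$ of $Z_q$ in the same way.
All vertices of $X$ and $Y$ have the required values towards the sets $B_i$.
By Lemma~\ref{lem:pure}, $c$ is dense in $(X,Y)$.
So the new assignment is realized by $t$-element sets for every $t$, and~\eqref{eq:S} applies.
\end{proof}

Call a cell \emph{tame} if every pair of its subcells has a pure subpair.
The tournament case of the next lemma adapts the embedding argument of Erd\H{o}s and Hajnal~\cite{EH}.

\begin{lemma}\label{lem:tame}
There is a tame cell.
In the case of graphs, $M$ itself is tame, and it has both a $0$-pure and a $1$-pure pair of subcells.
\end{lemma}
\begin{proof}
Consider tournaments, and suppose that no cell is tame.
Put $W_0=M$, and choose successively pairs $(Z_i,W_i)$ of subcells of $W_{i-1}$ that have no pure subpair.
For $i<j$ the pair $(Z_i,Z_j)$ is a subpair of $(Z_i,W_i)$, so it has no pure subpair either.
By Lemma~\ref{lem:flip}, every assignment on $Z_1,\dots,Z_k$ is realized, for every $k$.
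Thus $\cC$ contains all tournaments, a contradiction.

For graphs, we claim that a pair $(X,Y)$ in which $c$ is dense has a $c$-pure subpair.
Let $\ell$ be the size of the parts of the bipartite pattern in Lemma~\ref{lem:pattern}.
Take $\ell$ copies of $X$ followed by $\ell$ copies of $Y$, and assign $c$ to all pairs between the two groups.
This assignment is realized.
If there were no $c$-pure subpair, Lemma~\ref{lem:flip} would let us change any of its values to $1-c$ and obtain the excluded pattern.
This proves the claim.

Hence a pair in which $1$ is dense has a $1$-pure subpair, and any other pair has a $0$-pure subpair by Lemma~\ref{lem:pure}.
Both values are dense in $(M,M)$ by the choice of $M_0$, so the claim also gives the last assertion.
\end{proof}

We now bring in convexity.
A \emph{switch} is a pair $(X_0,X_1)$ of cells over the same set $A$ whose types are the ends of an edge of $\conv\Theta(A)$.
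For a cell $X$ over $A$, a vertex $a\notin A$ and a value $c$, define the \emph{refinement} $X^{a,c}$ as follows.
It is the subcell $\{u\in X\setminus\{a\}: y(u,a)=c\}$ over $A\cup\{a\}$ if this set is infinite, and the subcell with $y(u,a)=1-c$ otherwise.
Every subcell of $X$ is reached by finitely many refinements.

\begin{lemma}\label{lem:refine}
If $(X_0,X_1)$ is a switch over $A$ and $a\notin A$, then $(X_0^{a,c},X_1^{a,c})$ is a switch.
\end{lemma}
\begin{proof}
Deleting the coordinate $a$ maps $\Theta(A\cup\{a\})$ onto $\Theta(A)$.
The preimage of the given edge is therefore a face $F$ of $\conv\Theta(A\cup\{a\})$.
A coordinate in which the ends of the edge differ gives an affine function $x$ equal to $s$ at the vertices of $F$ above $X_s$.
Let $z$ be the affine function equal to $1$ when the coordinate $a$ is $c$, and to $0$ when it is $1-c$.
Let $\mu_s$ be the maximum of $z$ over the vertices of $F$ with $x=s$.
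The inequality $z\le\mu_0(1-x)+\mu_1x$ is valid on $F$, and the only vertices at which it is tight are the types of $X_0^{a,c}$ and $X_1^{a,c}$.
\end{proof}

Since $X^{a,c}$ does not depend on the other end of the switch, we can refine all the edges of a polytope at once. This is the key to the next lemma.

\begin{lemma}\label{lem:switch}
There are switches $(X_0,X_1)$ and $(Y_0,Y_1)$ over a common set $A$, and values $g(s,k)$ for $s,k\in\{0,1\}$, such that each pair $(X_s,Y_k)$ is $g(s,k)$-pure and
\begin{equation}\label{eq:Delta}
\Delta=g(0,0)+g(1,1)-g(0,1)-g(1,0)\ne0.
\end{equation}
\end{lemma}
\begin{proof}
For tournaments, take a tame cell $Z$ and put $\alpha_1=\alpha_2=\alpha_3=Z$.
For graphs, put $Z=M$ and take a $0$-pure pair $(\alpha_1,\alpha_2)$ and a $1$-pure pair $(\alpha_3,\alpha_4)$.
Passing repeatedly to subcells, make $(\alpha_i,\alpha_j)$ pure for all $i<j$, and give all the $\alpha_i$ the same parameter set $B$.

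Let $\Sigma$ be the set of subcells of $Z$ over $B$.
Their types are the vertices of a face of $\conv\Theta(B)$.
The graph of a polytope is connected, so the switches form a connected graph on $\Sigma$.

Start with two families $X_\sigma=Y_\sigma=\sigma$, $\sigma\in\Sigma$, and treat the pairs $(\sigma,\tau)\in\Sigma^2$ in turn.
By tameness, $(X_\sigma,Y_\tau)$ has a pure subpair $(X',Y')$.
Apply the refinements leading from $X_\sigma$ to $X'$ to \emph{every} member of the first family.
Apply those leading from $Y_\tau$ to $Y'$ to every member of the second.
At the end, each pair $(X_\sigma,Y_\tau)$ is pure with some value $g(\sigma,\tau)$.
By Lemma~\ref{lem:refine}, $(X_\sigma,X_{\sigma'})$ and $(Y_\sigma,Y_{\sigma'})$ are switches whenever $\sigma$ and $\sigma'$ are adjacent.

Suppose that
\[
g(\sigma,\tau)+g(\sigma',\tau')=g(\sigma,\tau')+g(\sigma',\tau)
\]
for all edges $\sigma\sigma'$ and $\tau\tau'$.
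Summing along paths gives the same identity for all $\sigma,\sigma',\tau,\tau'$, so $g(\sigma,\tau)=f(\sigma)+f'(\tau)$ for some functions $f,f'$.
As $g$ takes at most two values, one of $f,f'$ is constant.
Thus, for some $\varphi\colon\Sigma\to\{0,1\}$, either $g(\sigma,\tau)=\varphi(\sigma)$ throughout or $g(\sigma,\tau)=\varphi(\tau)$ throughout.

Let $i<j$ and let $(\alpha_i,\alpha_j)$ be $c$-pure.
Since $c$ is its only dense value, $g(\alpha_i,\alpha_j)=c$, while $g(\alpha_j,\alpha_i)$ equals $1-c$ for tournaments and $c$ for graphs.
For tournaments, it follows that $\varphi(\alpha_1),\varphi(\alpha_2),\varphi(\alpha_3)$ are pairwise different, which is impossible.
For graphs, all the $\varphi(\alpha_i)$ are equal, which contradicts $g(\alpha_1,\alpha_2)\ne g(\alpha_3,\alpha_4)$.

So some two switches satisfy~\eqref{eq:Delta}. Further refinements give them a common parameter set.
\end{proof}

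Fix these switches, and let $t\ge1$ bound the number of exceptions in all four pairs $(X_s,Y_k)$.
To remove the exceptions, we give each vertex some companions that absorb them.
A \emph{block in state $s$} is a tuple of $4t+1$ distinct vertices: a \emph{head} $u$ with the type of $X_s$ over $A$, and vertices $w_{k,c,l}$ with the type of $Y_k$ over $A$, for $k,c\in\{0,1\}$ and $l\in[t]$.
Its \emph{score} is the number of triples $(k,c,l)$ with $y(u,w_{k,c,l})=c$.
The cells are infinite, so each state has blocks of abundant type over $A$.
Let $\lambda_s$ be the largest score of such a block in state $s$.

\begin{lemma}\label{lem:block}
Consider a block in state $s$ with head $u$ and score $\lambda_s$, and a further vertex $v$ with the type of $Y_k$.
If together they have an abundant type over $A$, then $y(u,v)=g(s,k)$.
\end{lemma}
\begin{proof}
We may assume that these vertices lie in $M$.
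Suppose that $y(u,v)=c\ne g(s,k)$.
Then $v$ is one of at most $t$ exceptions of $u$ in $Y_k$, so $y(u,w_{k,c,l})\ne c$ for some $l$.
Replacing $w_{k,c,l}$ by $v$ gives a block of abundant type with score $\lambda_s+1$, a contradiction.
\end{proof}

Take $K$ from Lemma~\ref{lem:kernel} for this $A$ and $h=4t+2$.
Put $C=|K|+h$ and let $m\ge Cn$.
In $[m]$ reserve disjoint places for $K$, for $n$ blocks with heads $u_1,\dots,u_n$, and for $n$ vertices $v_1,\dots,v_n$.
We define a face of $\PC(m)$ in four steps.
Each step imposes equality in inequalities that hold at all vertices of the preceding face.

\begin{enumerate}
\item Fix the coordinates within $K$ as in $M$.
Fix the coordinates between each companion $w_{k,c,l}$ and $A$ according to the type of $Y_k$.
By Lemma~\ref{lem:kernel}, at every remaining vertex of the polytope, all tuples of at most $h$ elements outside $K$ have abundant types over $A$.

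\item In particular, the types of $u_i$ and $v_j$ lie in $\Theta(A)$.
Restrict the type of each $u_i$ to the edge $(X_0,X_1)$ of $\conv\Theta(A)$, and that of each $v_j$ to the edge $(Y_0,Y_1)$.
Now $u_i$ has the type of $X_{x_i}$ and $v_j$ has the type of $Y_{z_j}$, where $x_i,z_j\in\{0,1\}$ are affine functions of the coordinates.

\item The score of the $i$th block is an affine function, and it is at most $\lambda_0(1-x_i)+\lambda_1x_i$.
Impose equality for every $i$.
By Lemma~\ref{lem:block}, for all $i,j\in[n]$,
\[
y(u_i,v_j)=g(0,0)+\bigl(g(1,0)-g(0,0)\bigr)x_i+\bigl(g(0,1)-g(0,0)\bigr)z_j+\Delta\,x_iz_j.
\]
Since $\Delta\ne0$, there are affine functions $p_{ij}$ equal to $x_iz_j$ at all remaining vertices.

\item At these vertices $x_i+z_i-2p_{ii}=(x_i-z_i)^2\ge0$. Impose equality for every $i$.
\end{enumerate}

At each vertex of the resulting face, $p_{ij}=x_ix_j$.
Conversely, let $x\in\{0,1\}^n$.
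By abundance, we can choose in $M\setminus K$ disjoint blocks in states $x_i$ with scores $\lambda_{x_i}$.
Add distinct new vertices $v_i\in Y_{x_i}$, the set $K$, and arbitrary further vertices of $M$ to reach $m$ in total.
This substructure belongs to $\cC$ and satisfies all the imposed equations.
Therefore $(p_{ij})_{1\le i\le j\le n}$ maps the face onto $\BQP(n)$. \qed

\section{Proof of Theorem~\ref{thm:2}}\label{sec:2}

Write $\alpha(G)$ for the largest size of an independent set in $G$.
We use the following case, with approximation factor $3$, of \cite[Main Theorem~4]{PP}.

\begin{quote}
There are $\beta>0$ and $D$ such that, for every large $N$, some graph $G$ on $[N]$ of maximum degree at most $D$ has the following property.
Let $R$ be the feasible set of a linear or semidefinite program.
Suppose that there are points $p_I\in R$ for the independent sets $I$ of $G$, and affine functions $L_U$ for $U\subseteq[N]$, with
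\begin{equation}\label{eq:form}
L_U(p_I)=|I\cap U|,\qquad L_U\le3\alpha(G[U])\ \text{ on } R.
\end{equation}
Then the program has size at least $e^{\beta N}$.
\end{quote}

The face of $\BQP(N)$ on which $x_ix_j=0$ for all edges $ij$ of $G$ projects onto the convex hull of the independent sets of $G$.
This proves Theorem~\ref{thm:2} for the classes in Theorem~\ref{thm:1}.
It remains to treat a class of graphs with $r=r(\cC)\ge2$.
We shall construct points and functions satisfying~\eqref{eq:form} on $\PC(m)$, with $N=\Omega(m)$. They then carry over to every lift.
We use quasirandom blocks, as in hardness proofs for edge modification~\cite{AS}.

For a $b\times b$ matrix $S$, let $\E S$ be the average of its entries.
Let $\|S\|_\square$ be $b^{-2}$ times the largest absolute value of the sum of a submatrix.
For $b$ a power of two, let $H$ be the Kronecker product of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ with the Sylvester--Hadamard matrix of order $b/2$.
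Then $H$ is a symmetric $\pm1$ matrix with $\E H=0$.
Its spectral norm is $\sqrt{2b}$, so $\|H\|_\square\le\sqrt{2/b}$.

Suppose that a graph has disjoint vertex sets $V_i$, $i\in W$, each identified with $[b]$.
Let $S_{ij}$ be the matrix of values $2y-1$ on $V_i\times V_j$, and put
\[
\rho_{ij}=\rho_{ji}=\E(HS_{ij}).
\]
Here and below, products of matrices are entrywise.
Each $\rho_{ij}$ is an affine function of the coordinates $y$, with values in $[-1,1]$.

\begin{lemma}\label{lem:round}
For every $\varepsilon>0$ there is a $b$ with the following property.
For any graph in $\cC$ and any such sets $V_i$, $i\in W$, there is a random graph $\Gamma$ on $W$ such that $\rho_{ij}\le\Pr(ij\in\Gamma)+\varepsilon$ for all $i\neq j$, and each $(r+1)$-subset of $W$ is a clique of $\Gamma$ with probability at most $\varepsilon$.
\end{lemma}
\begin{proof}
Let $\delta>0$.
By the weak regularity lemma of Frieze and Kannan~\cite{FK}, the rows and the columns of $S_{ij}$ can each be partitioned into at most $q=q(\delta)$ classes so that the matrix $g_{ij}$ of block averages satisfies $\|S_{ij}-g_{ij}\|_\square\le\delta$.
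Do this once for each unordered pair, and put $w_{ij}=1-g_{ij}^2$.
Choose $p_i\in V_i$ uniformly and independently.
Then include the edges $ij$ in $\Gamma$ independently, with probabilities $w_{ij}(p_i,p_j)$.

Since $S_{ij}$ has entries $\pm1$, we have $\E|S_{ij}-g_{ij}|=\E w_{ij}$. Hence
\[
\rho_{ij}\le\E|S_{ij}-g_{ij}|+\E(Hg_{ij})\le\Pr(ij\in\Gamma)+q^2\sqrt{2/b}.
\]

Fix an $(r+1)$-subset of $W$, and let $\kappa$ be the probability that it is a clique.
Take the pattern of Lemma~\ref{lem:pattern}, with parts of size $\ell$ and with $d=\binom{r+1}{2}\ell^2$ prescribed pairs.
Sample $\ell$ vertices independently from each of the $r+1$ sets $V_i$.
The sample can match the pattern only if it repeats a vertex, which has probability at most $(r+1)\ell^2/b$.

The indicator of a match is a product of $d$ factors $(1\pm S_{ij})/2$.
Replace them one at a time by $(1\pm g_{ij})/2$.
Each replacement changes the expectation by at most $\delta$: once the other sampled vertices are fixed, the other factors form a product of a row function and a column function with values in $[0,1]$.
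Also $(1\pm g_{ij})/2\ge w_{ij}/4$.
So the product $\Pi$ of the $d$ sampled entries of the matrices $w_{ij}$ satisfies
\[
\E\Pi\le4^d\bigl(d\delta+(r+1)\ell^2/b\bigr).
\]

On the other hand, $0\le w_{ij}\le1$, so $\Pi$ is at least the product of $\prod_{i<j}w_{ij}(p_i,p_j)$ over all $\ell^{r+1}$ transversals $(p_i)$ of the sample.
Applying Jensen's inequality once for each part gives $\E\Pi\ge\kappa^{\ell^{r+1}}$.
It suffices to choose $\delta$ small and then $b$ large.
\end{proof}

Put $R_0=\binom{r+1}{2}$, choose $\varepsilon>0$ with $\varepsilon(R_0+1)D(D+1)\le1$, and take $b$ from Lemma~\ref{lem:round}.
Given a large $m$, put $N=\lfloor m/b\rfloor-r+1$ and take the graph $G$ above.
Let $W=[N]\cup\{a_1,\dots,a_{r-1}\}$, and fix disjoint $b$-element sets $V_i\subset[m]$, $i\in W$.
For an edge $uv$ of $G$ put $Q_{uv}=\{u,v,a_1,\dots,a_{r-1}\}$, and define
\[
\sigma_{uv}=\sum_{\{i,j\}\subseteq Q_{uv}}(1-\rho_{ij})-1,
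\qquad
L_U=\sum_{v\in U}(1-\rho_{va_1})-\sum_{uv\in E(G[U])}\sigma_{uv}.
\]

Let $I$ be independent in $G$.
Give $a_i$ colour $i$, give the elements of $I$ colour $1$, and give the other elements of $[N]$ colour $r$.
Each $V_i$ inherits the colour of $i$, and the unused elements of $[m]$ get colour $r$.
Define a graph on $[m]$ by putting $S_{ij}=H$ whenever $i$ and $j$ have different colours.
Make each colour class a clique or an independent set, as in the definition of $r(\cC)$, and decide the remaining pairs arbitrarily.
This graph belongs to $\cC$; let $p_I$ be its vector.
At $p_I$, the value $\rho_{ij}$ is $1$ for different colours and $0$ for equal colours.
Each $Q_{uv}$ contains exactly one pair with equal colours, so $\sigma_{uv}=0$ and $L_U(p_I)=|I\cap U|$.

Now take any member of $\cC$ on $[m]$, and the random graph $\Gamma$ of Lemma~\ref{lem:round}.
Let $U_0$ be the set of isolated vertices of $G[U]$, let $U_1=U\setminus U_0$, and let $e$ be the number of edges of $G[U]$.
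Then $L_U\le2|U_0|+L_{U_1}$.
As a function of the $\rho_{ij}$, the expression $L_{U_1}$ has nonnegative coefficients with sum at most $R_0e$.
Therefore
\[
L_{U_1}\le\E L_{U_1}(\Gamma)+\varepsilon R_0e,
\]
where $L_{U_1}(\Gamma)$ is obtained by substituting the edge indicators of $\Gamma$ for the $\rho_{ij}$.

For a fixed $\Gamma$, put $J=\{v\in U_1: va_1\notin\Gamma\}$.
If $u,v\in J$, then $\sigma_{uv}(\Gamma)\ge1$.
For the other edges, $\sigma_{uv}(\Gamma)\ge0$ unless $Q_{uv}$ is a clique of $\Gamma$, in which case $\sigma_{uv}(\Gamma)=-1$.
Since $|J|-|E(G[J])|\le\alpha(G[U_1])$, we get $\E L_{U_1}(\Gamma)\le\alpha(G[U_1])+\varepsilon e$.
Finally, $e\le D|U|\le D(D+1)\alpha(G[U])$, and so
\[
L_U\le2|U_0|+\alpha(G[U_1])+\varepsilon(R_0+1)e\le3\alpha(G[U]).
\]
Thus~\eqref{eq:form} holds on $\PC(m)$, and every lift of this polytope has size at least $\exp(\beta N)=2^{\Omega(m)}$. \qed

\end{document}
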